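# Compact formulations for repeated rounds of mixed-integer rounding and arc set cuts in covering problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study collections of network design arc sets with variable upper bounds that share commodities on fixed routes and, more generally, bounded mixed-integer covering sets with any number of rows and arbitrary nonnegative rational data. For fixed $t$, $r$ and $\epsilon$ we construct, in polynomial time, a linear relaxation that does not depend on the objective. For every nonnegative cost vector, its value is at least $1-\epsilon$ times the value given by $t$ rounds of all mixed-integer rounding cuts and all cuts from $r$ aggregated rows. For a fixed number $m$ of rows or arcs and input length $L$, this yields a formulation of size $L^{O((m/\epsilon)\log(2/\epsilon))}$ whose value is at least $1-\epsilon$ times the mixed-integer optimum. For binary covering sets with $m\ge2$ rows and small $\epsilon$, we show that an exponent $\Omega(m/\epsilon)$ is necessary, even for semidefinite formulations.

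## 1 Introduction

Consider $m$ arcs and a set $N$ of commodities, each with a fixed route. The feasible decisions form the set

$$\mathcal N=\Big\{x\in\mathbb R^N_+,\ y\in\mathbb Z^m_+,\ z\in\{0,1\}^N:\ \sum_{i\in N}a_{ji}x_i\le a_{j0}+y_j\ \ (j=1,\dots,m),\quad x\le z\Big\},$$

where all data are nonnegative and rational. Here $x_i$ is the accepted fraction of commodity $i$, $z_i$ carries its fixed charge, and $y_j$ is the capacity added to arc $j$. For unsplittable commodities we also require $x_i\in\{0,1\}$. With one arc and continuous $x$, this is the *network design arc set with variable upper bounds* of Atamtürk and Günlük [2].

The usual way to strengthen such a model is to aggregate constraints, add inequalities valid for the resulting arc sets, apply mixed-integer rounding (MIR), and repeat [2, 25]. We ask whether the bound obtained from *all* these cuts, over several rounds, can be matched by one small linear program.

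The objective consists of nonnegative rejection penalties, capacity costs and fixed charges. We may therefore assume $y_j\le\lceil\sum_i a_{ji}\rceil$. In the variables $w=(\mathbf 1-x,y,z)$, the set $\mathcal N$ is then a *mixed-integer covering set*

$$\mathcal X=\{w\in\mathbb R^n:\ Aw\ge b,\ \ \mathbf 0\le w\le u,\ \ w_i\in\mathbb Z\ \ (i\in I)\},\tag{1}$$

with $A\ge0$, $b\ge\mathbf 0$ and $u\ge\mathbf 1$ integral. The variable upper bounds become *pair rows*: inequalities $w_i+w_{i'}\ge1$ on disjoint pairs of variables whose upper bounds are one.

A *covering inequality* is an inequality $dw\ge d_0$ with $d\ge\mathbf 0$. A *round of width $r$* adds two families of cuts to the current relaxation:

- all MIR cuts, or equivalently all split cuts [12, 27];
- all inequalities valid for a mixed-integer set defined by the bounds, the pair rows, and any $r$ covering inequalities valid for the current relaxation.

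Our main result, Theorem 9, applies to every nonempty set (1). For fixed $t,r,\epsilon$ it gives a polynomial-size relaxation of $\operatorname{conv}(\mathcal X)$, constructible in polynomial time. For every $c\ge\mathbf 0$, the minimum of $cw$ over this relaxation is at least $1-\epsilon$ times the minimum after $t$ rounds of width $r$. Neither the number of rows nor the size of the coefficients is restricted. The relaxation may be stronger than the $t$ rounds, so we do not claim to compute their exact value.

The rest of this section discusses earlier work and sets up the linear program. Section 2 introduces a closure that dominates a round of cuts. Section 3 shows how to sample the variables that cover a single row. Section 4 extends the sampling to repeated rounds and proves the main result. Section 5 shows that, for one round of width at least two, the exponent is optimal up to a factor $O(\log(1/\epsilon))$ when $\epsilon$ is small.

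We assume $\mathcal X\neq\emptyset$. We write $L$ for the encoding length of (1), $\mathcal B=[\mathbf 0,u]$, and $R_0$ for the continuous relaxation of $\mathcal X$. Also $v(S)=\sum_{i\in S}v_i$ and $a^+=\max\{a,0\}$.

### 1.1 Arc sets

Atamtürk and Günlük [2] show that two applications of MIR give inequalities removing every fractional extreme point of the relaxation of a single arc set. Their inequalities specialize to residual capacity, flow cover, $c$-strong and knapsack cover inequalities. One round of width one includes all of them. We use a multi-row version of their observation that an extreme point of the relaxation has at most one fractional commodity.

### 1.2 Closures

Separation of split cuts is $\mathcal{NP}$-hard in general [11]. For the weaker Chvátal–Gomory cuts, Bienstock and Zuckerberg [8] match any fixed number of rounds within $1-\epsilon$ for set covering; see also Mastrolilli [26]. Fiorini, Huynh and Weltge [16] treat binary covering problems with arbitrary coefficients, at quasi-polynomial size. Eisenbrand et al. [14] give polynomial-size linear formulations for the packing case.

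These covering results rest on inequalities of bounded pitch, which do not suffice here. Even for one row, such inequalities and any fixed number of Chvátal–Gomory rounds leave an unbounded gap [15], whereas one round of width one gives the convex hull. Bodur et al. [10] compare aggregation cuts with cuts from the original rows. We know of no earlier counterpart of [8] for split cuts on covering problems, even for set covering.

### 1.3 Knapsack sets

Bienstock [6] and Pritchard [29] give polynomial-size approximate formulations for packing knapsack sets with one row and with a fixed number of rows, respectively. For the covering knapsack set, the formulations of Bienstock and McClosky [7] depend on the objective; Grobben, Moura and Yaman [22] extend their approach to a mixed-integer row. Bazzi et al. [3] obtain an objective-independent formulation with gap $2+\epsilon$ and quasi-polynomial size, using Karchmer–Wigderson games [23]. Section 3 borrows their use of these games and their separation of large and small weights.

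### 1.4 Pseudo-distributions

Our linear program is a Sherali–Adams relaxation [31] of a redundant encoding of a finite set $V$. A *feature* is a function on $V$ with a specified finite range. A *relation* is a constraint on at most four features, given by a table, that holds at every point of $V$.

Fix a list of features and relations. A *pseudo-distribution of level $D$* assigns a joint distribution to every set of at most $D$ features, so that marginals agree and the relations hold with probability one. If $W$ is the sum of the sizes of the ranges, these conditions form a linear system of size $W^{O(D)}$. Every distribution on $V$ gives a solution. We write $\Pr$ and $\mathbb E$ for events and functions involving at most $D$ features.

When a feature is introduced as a function of another, the defining equation is a relation. When it is introduced as a tuple of features, agreement with each entry is a relation. In the joint distribution of $s\le D-4$ tuples, common entries then agree and relations among entries hold with probability one. To see this for one such condition, adjoin the at most four features that it involves.

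Let $f\ge0$ depend on $h$ features, with $\mathbb Ef>0$. *Conditioning* on $f$ gives the pseudo-distribution $g\mapsto\mathbb E[fg]/\mathbb Ef$, of level $D-h$.

A *test of order $D$* is a finite list of outcomes. Each outcome $o$ has a weight $f_o\ge0$ depending on at most $D$ features, and $\sum_o\mathbb Ef_o=1$ for every pseudo-distribution of level $D$. We call $\mathbb Ef_o$ the probability of $o$. For example, *reading* a feature is the test whose weights are the indicators of its values.

A test may carry a *hypothesis*, which is a list of conditions on single features. It is then required to work only when these conditions have probability one. Hypotheses are preserved by conditioning.

**Observation 1** *A random choice among tests of order $D$ is a test of order $D$. A test of order $D$, followed by a test of order $D'$ that depends on its outcome, is a test of order $D+D'$. If $g$ depends on one feature and the level is at least $D+1$, then every test of order $D$ satisfies*

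$$\sum_o\mathbb E[f_o\,g]=\mathbb Eg.\tag{2}$$

**Proof** For a random choice, scale the weights. For a sequence, multiply the weights and condition on the first outcome. For (2), condition on each value of the feature. ∎

## 2 Basic properties of rounding closures

Call $R\subseteq\mathcal B$ *monotone* if it consists of the points of $\mathcal B$ satisfying a possibly infinite family of covering inequalities. Such a set is compact and convex, and is closed under increasing coordinates within $\mathcal B$.

A set $H\subseteq\mathcal B$ is an *$r$-rounding* of $R$ if for every $w\in R$ there is $w'\in H$ with

$$w'\ge w,\qquad \sum_i(w'_i-w_i)\le r,\qquad w'_i=w_i\ \text{ unless } i\in I \text{ and } w_i\notin\mathbb Z.\tag{3}$$

Let $\Gamma_r(R)$ consist of the points of $\mathcal B$ satisfying every covering inequality that is valid for some $r$-rounding of $R$. This set is monotone and contains the mixed-integer points of $R$. It lies in $R$, because $R$ is a rounding of itself.

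**Proposition 2** *Let $R\subseteq R_0$ be monotone and $r\ge1$. Every cut added to $R$ by a round of width $r$ is valid for $\Gamma_{2r}(R)$.*

**Proof** We first show that both kinds of cuts come from roundings.

Let $\pi$ be integral and supported on $I$, let $\pi_0\in\mathbb Z$, and put
$$H=\{w\in R:\ \pi w\le\pi_0\ \text{ or }\ \pi w\ge\pi_0+1\}.$$
Take $w\in R\setminus H$. Raise its fractional coordinates with $\pi_i>0$ towards their ceilings, one at a time, and then those with $\pi_i<0$. Stop when $\pi w$ becomes integral, which happens at the latest when all these coordinates are integral. Each of the two phases moves a total distance of at most one, as $|\pi_i|\ge1$. Thus $H$ is a 2-rounding.

Next let $H$ be the mixed-integer hull of the bounds, the pair rows and $r$ covering inequalities valid for $R$. Given $w\in R$, fix those coordinates in $I$ at which $w$ is integral. The bounds and pair rows now define a product of points, segments and triangles with integral vertices. After the $r$ inequalities are added, every vertex lies on a face of this product of dimension at most $r$. It therefore has at most $2r$ fractional coordinates. Write $w$ as a convex combination of these vertices, and round up their coordinates in $I$. The same combination of the rounded points lies in $H$ and satisfies (3) with $2r$.

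It remains to pass to covering inequalities; compare [9] for packing sets. In a cut $dw\ge d_0$, substitute $u_i$ for $w_i$ whenever $d_i<0$. The result is a covering inequality that implies the cut on $\mathcal B$. In the second case it is valid for the same hull, since raising these coordinates to $u_i$ preserves feasibility. In the first case, for the same reason, it is valid for the split obtained by making the same substitution in $\pi w$. ∎

A round of cuts preserves inclusion between relaxations. Hence $t$ applications of $\Gamma_{2r}$ dominate $t$ rounds of width $r$. From now on we fix $r\ge1$ and put $R_s=\Gamma_r(R_{s-1})$.

For $F\subseteq I$ and integers $v_i\in[0,u_i]$, $i\in F$, write $R(F,v)=\{w\in R:w_F=v\}$. The *residuals* of a covering inequality $dw\ge d_0$ are

$$\sum_{i\notin S\cup F}d_iw_i\ \ge\ d_0-\sum_{i\in F}d_iv_i-\sum_{i\in S}d_iu_i,\qquad S\cap F=\emptyset.\tag{4}$$

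Each is implied by $dw\ge d_0$ on $\mathcal B(F,v)$. A residual with positive right-hand side is *normalized* by scaling that side to one.

**Lemma 3** *Let $R$ be monotone. Suppose that $c\ge\mathbf 0$ vanishes on $F$ and that $cw>1$ on $R(F,v)$. Then $c$ is componentwise at least a convex combination of coefficient vectors of normalized residuals of the inequalities defining $R$.*

**Proof** By compactness, finitely many of the defining inequalities imply $cw>1$ on $\mathcal B(F,v)$. Let $d^jw\ge1$ be their normalized residuals. Suppose that $w\ge\mathbf 0$ satisfies these and has $w_F=v$. Taking $S=\{i:w_i>u_i\}$ in (4) shows that $\min\{w,u\}$ satisfies the finite subfamily. Therefore $cw>1$.

Since $c$ and the $d^j$ vanish on $F$, the program $\min\{cw:\ d^jw\ge1\ \forall j,\ w\ge\mathbf 0\}$ is infeasible or has value above one. Its dual is feasible. So there is $\lambda\ge\mathbf 0$ with $\sum_j\lambda_j=1$ and $\sum_j\lambda_jd^j\le c$. ∎

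We next choose the finite set $V$. Let $\delta\le1/2$ be the reciprocal of an integer. The continuous part of an extreme point of $\operatorname{conv}(\mathcal X)$ is a vertex of the polytope obtained by fixing its integer part. By Cramer's rule, its nonzero coordinates are at least $1/\Delta$, for an easily computed integer $\Delta$ with $\log\Delta=L^{O(1)}$.

Let $G_i$ consist of $0$, $u_i$, and the powers of $1+\delta$ in $[1/\Delta,u_i]$, rounded down if $i\in I$. Put $V=\mathcal X\cap\prod_iG_i$. Rounding coordinates up to the grid gives the following.

**Observation 4** *For every extreme point $w$ of $\operatorname{conv}(\mathcal X)$ there is $\hat w\in V$ with $\hat w\le(1+\delta)w$.*

Our first features are the coordinates $w_i$, with ranges $G_i$. A *sampler for $c\ge\mathbf 0$ with error $\gamma$* is a test whose outcomes either return an index or fail, such that

$$\Pr[\text{return } i]\le c_i\,\mathbb Ew_i\quad\text{for all } i,\qquad \Pr[\text{fail}]\le\gamma.\tag{5}$$

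These bounds must hold for every pseudo-distribution whose level is at least the order of the test and which satisfies its hypothesis. Summing (5) gives $c\,\mathbb Ew\ge1-\gamma$. A sampler provides more than this inequality, because we can condition on its outcome. This is what allows induction over rounds.

We say that $R$ *has $(D,\gamma)$-samplers* if the following holds. For all $F\subseteq I$, all $v\in\prod_{i\in F}G_i$, and all $c\ge\mathbf 0$ that vanish on $F$ and satisfy $cw>1$ on $R(F,v)$, there is a sampler for $c$ of order $D$ and error $\gamma$ under the hypothesis $w_F=v$.

Tests appear only in the analysis and need not be efficiently computable. The features and relations will not depend on $c$, $F$ or $v$.

## 3 Samplers for a single row

Fix a row $aw\ge b$ of (1), where $b$ now denotes a positive number. For each $i$ and each two consecutive points $g'<g$ of $G_i$, introduce a *layer* $l$. Its weight is $\alpha_l=a_i(g-g')$, and its feature is the indicator $\xi_l=[w_i\ge g]$. After scaling, the row reads

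$$\sum_{l=1}^p\alpha_l\xi_l\ge b\tag{6}$$

with nonnegative integer data. Both $p$ and the encoding length of (6) are $(L/\delta)^{O(1)}$.

Given a set $S$ of layers with $B=b-\alpha(S)>0$, we want to return each layer $l\notin S$ with probability at most $\alpha_l\mathbb E\xi_l/B$. In this section, *bounded order* means order at most an absolute constant.

### 3.1 Small weights

**Lemma 5** *Let $\mu\in\mathbb Z_+^p$. One can add features of total range $(p+\sum_l\mu_l+1)^{O(1)}$, including $C=\mu\xi$, with the following property. For every set $S$ of layers and every integer $K>\mu(S)$, there is a test of bounded order, under the hypothesis $C=K$, that always returns a layer outside $S$ and satisfies*

$$\Pr[\text{return } l]\le\min\Big\{1,\frac{\mu_l}{K-\mu(S)}\Big\}\,\mathbb E\xi_l .$$

**Proof** Feed $\mu_l$ copies of each $\xi_l$ into a sorting network of logarithmic depth [1]. Each wire value is a feature. The relations describe the inputs and the comparators, and state that output $s$ equals one exactly when $s\le C$. For every directed path of wires, add the tuple of values of all wires on the path or incident with a comparator on it. There are polynomially many paths, and each tuple has polynomial range.

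Evaluate the network also at the incidence vector of $S$. Call a wire *marked* if its value is one for $\xi$ and zero for $S$. A comparator has at most as many marked outputs as marked inputs. Fix an injection from the former to the latter that depends only on the values at that comparator.

A path is *active* if its wires are marked and, at each of its comparators, the injection maps the outgoing wire to the incoming wire. An active path that does not start at an input has exactly one active extension backwards by one wire. An active path has at most one active extension forwards, and an inactive path has no active extensions. Each of these statements involves at most three path features. Induction on path length therefore gives, with sums over input-output paths $P$,

$$\sum_{P\text{ ends at }o}\Pr[P\text{ active}]=\Pr[o\text{ marked}],\qquad \sum_{P\text{ starts at }\iota}\Pr[P\text{ active}]\le\Pr[\iota\text{ marked}].$$

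When $C=K$, exactly $K-\mu(S)$ outputs are marked. Give each input-output path $P$ the weight $[P\text{ active}]/(K-\mu(S))$, and let it return the layer of its input. The equation shows that this is a test. The inequality gives the bound $\mu_l\mathbb E\xi_l/(K-\mu(S))$, and inputs belonging to $S$ are never marked.

In particular, $l$ is never returned conditional on $\xi_l=0$. This gives the bound $\mathbb E\xi_l$. ∎

### 3.2 Locating a change between two sequences

Large weights lead to the *fork* problem of Grigni and Sipser [20]. Two sequences differ at one end and agree at the other, and we seek a place where this changes. We use hashing, as in randomized comparison protocols [28]. Here the error analysis must involve only a bounded number of features at a time.

**Lemma 6** *Let $\kappa\ge2$ and $J=\kappa^\kappa\ge p+3$. Let $Z_0,\dots,Z_J$ be features with range $\{-p,\dots,1\}$. One can add features of total range $(\kappa/\delta)^{O(\kappa)}$ with the following property. For all integers $Y_0,\dots,Y_J$, there is a test of bounded order, under the hypothesis $Z_0\ne Y_0$ and $Z_J=Y_J$, that fails with probability at most $\delta$ and otherwise returns $j$ with $Z_j\ne Y_j$ and $Z_{j+1}=Y_{j+1}$.*

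**Proof** Replace every $Y_j$ outside the range by $-p-1$. Encode the $p+3$ symbols by $\kappa^2$ bits each. Choose a prime $q\in[2\kappa^4/\delta,\,4\kappa^4/\delta]$. For $\zeta\in\mathbb F_q$, let $h_\zeta$ evaluate at $\zeta$ the polynomial whose coefficients are the bits of a symbol. Distinct symbols collide for at most $\kappa^2$ values of $\zeta$.

*The test.* We shrink the interval $[0,J]$ in $\kappa$ steps. In one step, divide the current interval into $\kappa$ equal parts, with endpoints $j_0>j_1>\dots>j_\kappa$. For a given $\zeta$, put
$$\psi_k=h_\zeta(Z_{j_k})-h_\zeta(Y_{j_k})\quad(1\le k<\kappa),\qquad\psi_\kappa=1.$$
Let $\sigma=\kappa^2/q$. For $\zeta,\omega\in\mathbb F_q$ and $1\le k\le\kappa$, the outcome $(\zeta,\omega,k)$ moves to $[j_k,j_{k-1}]$ and has weight

$$\frac1{q^2(1+\sigma)}\,[\psi_k\ne0]\,\Big[\sum_{1\le k'<k}\omega^{k'}\psi_{k'}=0\Big].\tag{7}$$

Fix $\zeta$ and $\psi$, and let $k^*$ be the first index with $\psi_{k^*}\ne0$. The product of the two indicators vanishes for $k<k^*$ and equals one for $k=k^*$. For each $k>k^*$ it is nonzero for fewer than $\kappa$ values of $\omega$. Thus the weights belonging to $\zeta$ sum to a number between $1/(q(1+\sigma))$ and $1/q$. Assign the difference from $1/q$ to a failure outcome.

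After $\kappa$ steps the interval is $[j,j+1]$. Read $Z_{j+1}$, return $j$ if it equals $Y_{j+1}$, and fail otherwise.

*The features.* Add the following:

- all values $h_\zeta(Z_j)$;
- for each interval and $\zeta$, the tuple $(h_\zeta(Z_{j_k}))_{1\le k<\kappa}$;
- the sums $\sum_{1\le k'<k}\omega^{k'}h_\zeta(Z_{j_{k'}})$, as functions of these tuples;
- for each history of at most $\kappa$ outcomes $(\zeta,\omega,k)$, the tuple of the at most $2\kappa$ hash values and sums used by its weights (7).

Their total range is $q^{O(\kappa)}$. The product of the weights along a history depends on just one feature. Conditional on a history, all weights of the next step that belong to a given $\zeta$ are determined by one further feature. Induction over the steps now shows that the probabilities sum to one, at a level independent of $\kappa$.

*The error.* The sequences differ at the lower endpoint with probability one throughout. A step fails with probability at most $\sigma$. It can move the upper endpoint to a position where the sequences differ in only two ways. Either $k>k^*$, which has probability at most $\sigma$, or there is a collision at $j_{k-1}$. For each $k$ the latter has probability at most $\kappa^2/q$, as we see by conditioning on the single feature $Z_{j_{k-1}}$. The total probability of failure is at most $\kappa(2\kappa^2+\kappa^3)/q\le\delta$. ∎

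### 3.3 Arbitrary weights

We now combine the two lemmas. The truncated sums in the proof are a device from threshold circuit theory [5, 18].

**Proposition 7** *There are an absolute constant $D_0\ge2$ and a list of features and relations for which $R_0$ has $(D_0,\delta)$-samplers. The list has total range at most $C_\delta L^{O(1)}$ and can be constructed within a time bound of the same form, where $C_\delta$ depends only on $\delta$.*

**Proof** Consider (6), and a set $S$ of layers with $B=b-\alpha(S)\ge1$. Let $\beta$ be the power of two with $B\le\beta<2B$. Define

$$\eta=\frac{\delta\beta}{2p},\qquad \mu_l=\Big\lfloor\frac{\min\{\alpha_l,\beta\}}{\eta}\Big\rfloor,\qquad e_l=(\alpha_l-\beta)^+ .$$

Then $p\eta<\delta B$, $\mu_l\le2p/\delta$, and $e_l+\eta\mu_l\le\alpha_l<e_l+\eta\mu_l+\eta$. Read $C=\mu\xi$, and let $K$ be its value.

*Case 1: $\eta(K-\mu(S))\ge B-p\eta$.* Fail with probability $\delta$, and otherwise apply Lemma 5. Since $K-\mu(S)\ge(1-\delta)B/\eta$, a layer $l\notin S$ is returned with probability at most $\eta\mu_l\mathbb E\xi_l/B\le\alpha_l\mathbb E\xi_l/B$.

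*Case 2: $\eta(K-\mu(S))<B-p\eta$.* Put $\theta=\lceil b-\eta(K+p)\rceil$. Every point of $V$ with $C=K$ has $e\xi\ge\theta$. On the other hand,
$$e(S)\le b-B-\eta\mu(S)<\theta .$$

Let $Q=p+1$. Let $\kappa\ge2$ be the least integer for which $J=\kappa^\kappa$ is at least $p+3$ and $2^J$ exceeds $b$ and every $\alpha_l$. Write $e_{lj}$ and $\theta_j$ for the $j$th digits of $e_l$ and $\theta$ in base $Q$, and put $C_j=\sum_le_{lj}\xi_l$. At points with $C=K$ define

$$Z_j=\min\Big\{1,\ \sum_l\lfloor e_l/Q^j\rfloor\xi_l-\lfloor\theta/Q^j\rfloor\Big\},\qquad 0\le j\le J,$$

and set $Z_j=0$ elsewhere. From $e\xi\ge\theta$ we get $Z_j\ge-p$. We impose the relations that $C=K$ implies

$$Z_0\ge0,\qquad Z_J=0,\qquad Z_j\le QZ_{j+1}+C_j-\theta_j .\tag{8}$$

The last holds with equality before the minima are taken. It remains true afterwards, because its right-hand side is at least one when $Z_{j+1}=1$.

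Now define the constants
$$Y_j=\sum_{l\in S}\lfloor e_l/Q^j\rfloor-\lfloor\theta/Q^j\rfloor,\qquad C_j^S=\sum_{l\in S}e_{lj}.$$
They satisfy $Y_j\le0$, $Y_0<0$, $Y_J=0$ and $Y_j=QY_{j+1}+C^S_j-\theta_j$. Hence (8) gives

$$C_j-C_j^S\ \ge\ (Z_j-Y_j)-Q(Z_{j+1}-Y_{j+1}).\tag{9}$$

Apply Lemma 6, and suppose that it returns $j$. If $Z_j>Y_j$, then (9) gives $C_j>C_j^S$. If $Z_j<Y_j$, then $j\ge1$, and (9) at $j-1$ gives $C_{j-1}-C_{j-1}^S\ge-p+Q=1$.

Read $C_j$ and, if $j\ge1$, also $C_{j-1}$. Apply Lemma 5 to a digit vector whose count exceeds that of $S$. Any layer returned lies outside $S$ and has $e_l>0$, so that $\alpha_l>B$. Its probability is at most $\mathbb E\xi_l\le\alpha_l\mathbb E\xi_l/B$.

The bounds in both cases are conditional on the preceding outcomes. By (2) they also hold unconditionally. The whole test has bounded order and fails with probability at most $\delta$.

*From layers to variables.* Consider a normalized residual (4) of the row. Take as the set of layers all those of the variables set to their upper bounds, together with the layers up to $v_i$ of each $i\in F$. Run the test above, and return the variable to which the layer belongs. Under the hypothesis $w_F=v$, the remaining layers of variables in $F$ have $\mathbb E\xi_l=0$. Summing over the layers of each variable therefore gives (5) for the residual. Lemma 3 and a random choice among residuals give the required samplers for $R_0$.

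*Size.* The features depend only on the row, $\beta$ and $K$. There are $(L/\delta)^{O(1)}$ such choices, and we include all of them, adding the features of Case 2 whenever $\theta\ge1$. Minimality of $\kappa$ gives $\kappa^\kappa=(L/\delta)^{O(1)}$. Moreover $\delta^{-\kappa}\le\kappa^\kappa+\delta^{-1/\delta}$. This proves the size bound. The sorting networks are constructible in polynomial time, and all ranges and tables come from the formulas above, without enumerating $V$. ∎

## 4 Samplers for repeated rounds

Suppose that $dw\ge1$ is valid for an $r$-rounding of $R_s$. By (3), it is almost valid for $R_s$ once the integer variables with large coefficients are fixed. When the objective is known, one can enumerate such variables [17]. We instead discover them by sampling, in a recursion related to the induction on pitch in [8, 16].

Put
$$k=(r+1)/\delta,\qquad T=\lceil k\ln(1/\delta)\rceil .$$

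**Proposition 8** *If $R_s$ has $(D,\gamma)$-samplers, then $R_{s+1}$ has $(T(D+2),\gamma+2\delta)$-samplers for the same features and relations.*

**Proof** Fix $(F,v)$. By Lemma 3, it suffices to construct a sampler for a vector $d\ge\mathbf 0$ that vanishes on $F$ and satisfies $dw\ge1$ on $H(F,v)$, where $H$ is an $r$-rounding of $R_s$. Let
$$E=\{i\in I:\ d_i>1/k\},$$
and let $d^0$ be $d$ with its entries in $E$ set to zero.

*States.* A state is a set $G\subseteq E$ together with grid values $v_i$, $i\in G$. For a state, put
$$g=\sum_{i\in G}d_iv_i,\qquad\rho=1-g-\delta.$$

Suppose that $\rho>0$. Let $w\in R_s(F\cup G,v)$ vanish on $E\setminus G$, and choose $w'\in H$ as in (3). Only integer variables outside $F\cup E$ change. Hence
$$1\le dw'\le g+d^0w+r/k,$$
which gives $d^0w>\rho$. By compactness, for large enough $M$ the vector

$$c=d^0/\rho+M\,\mathbf 1_{E\setminus G}\tag{10}$$

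satisfies $cw>1$ on all of $R_s(F\cup G,v)$. It therefore has a sampler of order $D$ and error $\gamma$, which we call the sampler of the state.

*Steps.* Start with $G=\emptyset$. If $\rho\le0$, a step does nothing. Otherwise it runs the sampler of the state. If this returns $i\in E\setminus G$, the step reads $w_i$ and adds $i$ to $G$ with that value. In all other cases, including failure, the state is unchanged.

A step has order at most $D+1$. The value read is at least one with probability one, since (5) also applies conditional on $w_i=0$.

*The new sampler.* Choose $\tau\in\{0,\dots,T\}$ independently, with
$$P_j:=\Pr[\tau\le j]=(1-1/k)^{T-j}.$$
Thus $P_0\le\delta$, and $\Pr[\tau=j]=P_j/k$ for $j\ge1$. If $\tau=0$, fail. Otherwise perform $\tau-1$ steps, and in the resulting state do one of the following:

1. return each $i\in G$ with probability $d_iv_i/\max\{1,g\}$;
2. with probability $\rho^+$, run the sampler of the state and return its result;
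3. with the remaining probability, which is at most $\delta$, fail.

The probability of failure is at most $P_0+\gamma+\delta\le\gamma+2\delta$.

Let $i\notin E$. Conditional on $\tau$ and on the outcomes of the steps, (5) and (10) show that $i$ is returned with probability at most $d_i$ times the conditional expectation of $w_i$. Averaging by (2) gives the bound $d_i\mathbb Ew_i$.

Now let $i\in E$. Let $\pi_{j,a}$ be the probability that, in a run of $T$ steps, $i$ joins $G$ at step $j$ with value $a\ge1$. It joins at most once, so (2) gives
$$\sum_{j,a}a\,\pi_{j,a}\le\mathbb Ew_i.$$
The new sampler can return $i$ by rule 2 at the step when it would join, or by rule 1 at a later step. Since $1/k<d_ia$,

$$\Pr[\text{return } i]\ \le\ \sum_{j,a}\pi_{j,a}\Big(\frac{P_j}k+(1-P_j)\,d_ia\Big)\ \le\ d_i\sum_{j,a}a\,\pi_{j,a}\ \le\ d_i\,\mathbb Ew_i .$$

All these calculations use level at most $T(D+1)+1\le T(D+2)$. ∎

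We can now state the main result.

**Theorem 9** *Let $t,r\ge1$ be integers and $0<\epsilon<1$. For every nonempty mixed-integer covering set* (1) *there is a linear extended formulation whose projection $\mathcal F$ satisfies $\operatorname{conv}(\mathcal X)\subseteq\mathcal F\subseteq R_0$ and*

$$\min_{w\in\mathcal F}cw\ \ge\ (1-\epsilon)\min_{w\in R_t}cw\qquad\text{for every } c\ge\mathbf 0 .$$

*Its size and construction time are at most $C\,L^{D}$, where $C$ depends only on $t,r,\epsilon$ and*

$$D=\Big(O\big(\tfrac{rt}\epsilon\log\tfrac{2t}\epsilon\big)\Big)^t .$$

*The same holds with $R_t$ replaced by the relaxation obtained from $t$ rounds of width $r$, and in particular by the $t$-th MIR closure.*

**Proof** Take $\delta=1/\lceil(2t+2)/\epsilon\rceil$ and the features of Proposition 7. Propositions 7 and 8 show that $R_t$ has $(D_t,(2t+1)\delta)$-samplers, where $D_t=(2T)^tD_0$. Define

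$$\mathcal F=\{\bar w\in R_0:\ \mathbb Ew\le(1+\delta)\bar w\ \text{ for some pseudo-distribution of level } D_t\}.$$

This is a linear extended formulation of the stated size. By Observation 4 it contains every extreme point of $\operatorname{conv}(\mathcal X)$.

Let $\bar w\in\mathcal F$ and $c\ge\mathbf 0$. The claim is immediate if $\min_{R_t}cw=0$. Otherwise take any $\lambda$ with $0<\lambda<\min_{R_t}cw$. Summing (5) for a sampler for $c/\lambda$ gives
$$(1+\delta)\,c\bar w\ \ge\ c\,\mathbb Ew\ \ge\ \big(1-(2t+1)\delta\big)\lambda .$$
Hence $c\bar w\ge(1-\epsilon)\lambda$, and we let $\lambda$ increase to the minimum.

For the last assertion, replace $r$ by $2r$ and use Proposition 2. ∎

If (1) has $m$ rows besides its pair rows, one round of width $m$ gives its convex hull.

**Corollary 10** *Fix $m\ge1$ and $0<\epsilon<1$. Suppose that* (1) *has at most $m$ rows besides its pair rows, as is the case for $\mathcal N$ with $m$ arcs. Then it has an objective-independent linear relaxation, of size and construction time $C\,L^{O((m/\epsilon)\log(2/\epsilon))}$, whose value is at least $(1-\epsilon)\min_{w\in\mathcal X}cw$ for every $c\ge\mathbf 0$.*

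**Remark 11** Theorem 9 transfers lower bounds for small linear programs to cutting planes. For example, Bazzi et al. [4] give graphs on which every polynomial-size linear relaxation of weighted vertex cover has integrality gap $2-o(1)$. On these graphs the gap therefore remains $2-o(1)$ after any fixed number of rounds of fixed width.

## 5 A lower bound on the size

We show that the exponent in Corollary 10 is nearly optimal for $m\ge2$. The examples are binary covering sets. After complementing the variables, they describe $m$ arcs with unsplittable commodities and no added capacity. The size of a semidefinite formulation is the order of its matrix constraint.

Encoding equations by pairs of rows is familiar from conditional hardness results for multidimensional knapsack problems; see [13]. We combine it with three known results.

**(A)** [21, 30] There are constants $\gamma>0$ and $\Lambda\ge1$ such that, for all large $\nu$, there is a system of $K\le\Lambda\nu$ parity constraints on $\nu$ binary variables with the following properties.

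- Each constraint has three variables, and each variable occurs at most $\Lambda$ times.
- The number $\operatorname{viol}$ of violated constraints is always at least $\gamma\nu$.
- For no $\lambda>0$ is $\operatorname{viol}-\lambda$ a sum of squares of degree at most $\gamma\nu$ on $\{0,1\}^\nu$.

The cited papers treat random systems. Deleting the constraints that contain a variable of large degree gives the occurrence bound. With constant probability this removes an arbitrarily small fraction of the constraints, and the pseudo-expectation satisfying all constraints remains valid.

**(B)** [24] Let $f:\{0,1\}^\nu\to\mathbb R_+$ have sum-of-squares degree $d+2$. For $q\ge2\nu$, consider the matrix $(f(g_S))$ indexed by $g\in\{0,1\}^q$ and the $\nu$-subsets $S$ of $\{1,\dots,q\}$. Its positive semidefinite rank is at least $C_f(q/\log q)^{d/4}$, where $C_f>0$.

**(C)** [19] Suppose that the projection of a linear or semidefinite formulation of size $s$ contains given points and satisfies given inequalities. Then their slack matrix has positive semidefinite rank at most $s+1$.

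**Theorem 12** *There are absolute constants $\epsilon_0,c_0>0$ with the following property. For all $m\ge2$ and $0<\epsilon\le\epsilon_0$, there are binary covering sets $\mathcal X$ with $m$ rows and arbitrarily large encoding length $L$ for which every linear or semidefinite relaxation with value at least $(1-\epsilon)\min_{w\in\mathcal X}cw$ for all $c\ge\mathbf 0$ has size at least $L^{c_0m/\epsilon}$.*

**Proof** Put
$$h=\lfloor m/2\rfloor,\qquad\lambda=\frac{\gamma h}{6\Lambda},\qquad\nu=\Big\lfloor\frac{\lambda}{4\Lambda\epsilon}\Big\rfloor .$$
For small enough $\epsilon_0\le1/4$, we have $\nu\ge h$ and $\nu=\Omega(m/\epsilon)$, and (A) applies. Partition the $\nu$ variables into $h$ blocks of size at most $2\nu/h$.

*The set.* For a large integer $q$, introduce a binary variable $w_{e,s}$ for every parity constraint $e$ and every map $s$ from its three variables to $\{1,\dots,q\}$. Associate with each parity variable $i$ the equations

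$$\sum_sw_{e,s}=1,\qquad\sum_ss(i)\,w_{e,s}=\sum_ss(i)\,w_{e',s}\qquad(e,e'\ni i).\tag{11}$$

For a block $B$, combine the equations of its variables, using successive powers of a sufficiently large integer that is polynomial in $q$. This gives one equation $a^Bw=a^B_0$ that is equivalent to them on binary points.

Let $\mu^B_{e,s}=|e\cap B|$ and $\mu^B_0=\sum_e|e\cap B|$. Define $\mathcal X$ by the two rows

$$(M\mu^B\pm a^B)\,w\ \ge\ M\mu_0^B\pm a_0^B\tag{12}$$

for each block, repeating one row if $m$ is odd. Here $M$ exceeds the absolute values of all entries of $a^B$ and $a_0^B$. The data are nonnegative, because $a^B$ vanishes wherever $\mu^B$ does. For fixed $m$ and $\epsilon$, we have $L=O(q^3\log q)$.

Let $w\in\mathcal X$ have $K+j$ ones. Adding the rows (12) shows that the integer $\mu^Bw-\mu^B_0$ is nonnegative. If it is zero, then (11) holds throughout $B$. These integers sum to $3j$. Hence $j\ge0$, and (11) fails in at most $3j$ blocks, which meet at most $6j\Lambda\nu/h$ parity constraints. In every other constraint, $w$ selects exactly one map $s$, and these maps agree on common variables.

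*The objectives.* For $g\in\{0,1\}^q$, let $c^g_{e,s}=2$ if the assignment $i\mapsto g_{s(i)}$ violates $e$, and $c^g_{e,s}=1$ otherwise. By (A) and the preceding paragraph,

$$c^gw\ \ge\ K+j+\big(\gamma\nu-6j\Lambda\nu/h\big)^+\ \ge\ K+j+(\lambda-j)^+\ \ge\ K+\lambda .$$

Since $\epsilon(K+\lambda)\le\lambda/2$, the relaxation satisfies $c^gw\ge K+\lambda/2$ for every $g$.

*The slack matrix.* A set $S=\{s_1<\dots<s_\nu\}$ gives a point $w^S\in\mathcal X$, obtained by selecting the map $i\mapsto s_i$ in every constraint. Its slack in the inequality for $g$ is
$$\operatorname{viol}(g_S)-\lambda/2.$$
By (A), the nonnegative function $\operatorname{viol}-\lambda/2$ has sum-of-squares degree above $\gamma\nu$. By (B) and (C), the size is at least $q^{\Omega(\nu)}=L^{\Omega(m/\epsilon)}$ for large $q$. ∎

## 6 Concluding remarks

For bounded mixed-integer covering sets with nonnegative costs, one polynomial-size linear program matches, within $1-\epsilon$, any fixed number of rounds of MIR cuts and aggregation cuts of fixed width. For fixed $m\ge2$ and small $\epsilon$, the best exponent for approximating the hull of $m$ rows lies between $\Omega(m/\epsilon)$ and $O((m/\epsilon)\log(1/\epsilon))$. The formulations are far too large for direct computation.

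The proof uses only property (3) of the cuts, so it covers any other family of covering inequalities valid for $r$-roundings. It does need covering structure, and does not apply to models with flow conservation equations and a choice of routes. We also do not know whether the exponent in Theorem 9 can be made polynomial in the number of rounds.
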